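# How Accurate Can Moment-Based Tests about Correlation Matrices Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sattler and Pauly test linear hypotheses about correlation matrices with an ANOVA-type statistic, and they suggest studying Monte-Carlo critical values based on Taylor approximations of higher order. Such tests use the data only through standardized empirical moments up to order four. We consider all measurable tests that use these moments up to order $m$ and are asymptotically equivalent to the ANOVA-type test. The dimension and the number of groups are fixed, the group sizes are proportional to the total sample size $N$, and the densities are smooth and rapidly decreasing. For every nontrivial linear hypothesis and every level, the best attainable order of the level error is $N^{-1}$ for $m=4,5$ and $N^{-2}$ for $m=6,7$. Hence no order of Taylor approximation improves the rate of the plain Monte-Carlo test. On the other hand, six moments suffice for a rate that the usual Edgeworth correction reaches with eight. For no finite $m$ can the error decay faster than every power of $N$ under all null models.

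## 1 Motivation and Introduction

Tests about correlation matrices often need large samples to hold their level. Building on Sattler, Bathke and Pauly (2022), Sattler and Pauly (2022) treated general linear hypotheses with an ANOVA-type statistic (ATS). To improve its small-sample behaviour, they proposed a parametric bootstrap, a correction factor, and a Monte-Carlo method based on a second-order Taylor approximation of the correlations. These methods were extended by Sattler and Dobler (2023) and implemented by Sattler and Jedhoff (2025). In their outlook, Sattler and Pauly name Taylor approximations of higher order as a topic for further research.

General ways of reducing a level error are well known. They include inverted Edgeworth expansions (Hall, 1983; Withers, 1983; Abramovitch and Singh, 1985) and the symmetric bootstrap (Hall, 1988). For a two-sided test, they pass from $N^{-1}$ to $N^{-2}$ by estimating the leading error term. For correlations, this term contains eighth moments of the data.

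Less is known in the other direction. Linnik (1968) proved non-existence results for exactly similar tests in the normal Behrens–Fisher problem. Hall and Jing (1995) and Calonico, Cattaneo and Farrell (2022) studied worst-case coverage errors over classes of distributions. To our knowledge, no previous result determines the accuracy attainable from a given number of empirical moments. An Edgeworth expansion of one statistic cannot answer this question, because another test may use the same moments in an irregular way that changes with $N$. The expansion even suggests the wrong answer: we show that the eighth-moment term can be removed without estimating it.

Section 2 introduces the model and the class of tests. Section 3 gives lower bounds for every $m$, and Section 4 shows that they are attained for $m\le7$. Section 5 illustrates the results for a single correlation coefficient. All proofs are in the appendix.

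## 2 Statistical Model and Hypotheses

We observe independent vectors $X_{ik}\in\mathbb R^d$, $d\ge2$, for groups $i=1,\dots,a$ and individuals $k=1,\dots,n_i$. They are identically distributed within each group. With $N=\sum_i n_i\to\infty$, we assume:

- **(A1)** $n_i/N\to\kappa_i\in(0,1]$ for all $i$.
- **(A2)** Each group has a Schwartz density: it is smooth, and it and all its derivatives decay faster than every power.

Models satisfying (A2) are called *regular*. Examples are nonsingular normal and skew normal distributions. For a lower bound, the restriction to regular models only strengthens the result.

Let $r_i=(r_{ijl})_{j<l}$ contain the correlations of group $i$, let $r$ be the pooled vector, and let $\hat r$ be its empirical version. We test
$$\mathcal H_0:\ Cr=\zeta,\qquad C=(C_1,\dots,C_a)\ne0,$$
at a level $\alpha\in(0,1)$, and we assume that a regular null model exists. Examples are homogeneity of correlation matrices, a given positive definite correlation matrix, and equal correlations. Expressing $C$ and $\zeta$ in an orthonormal basis of the range of $C$ leaves $\|C\hat r-\zeta\|$ unchanged. So we may assume that $C$ has full row rank $s$.

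Define the quadratic map
$$\psi_i(x)=C_i\Big(x_jx_l-\tfrac12r_{ijl}(x_j^2+x_l^2)\Big)_{j<l}.$$
Without an argument, $\psi_i$ denotes its value at the componentwise standardized observation $X_{i1}$. Under $\mathcal H_0$,
$$Z_N:=\sqrt N(C\hat r-\zeta)\xrightarrow{\mathcal D}Z_\Lambda\sim\mathcal N_s(0,\Lambda),\qquad \Lambda=\sum_i\kappa_i^{-1}E(\psi_i\psi_i^\top),$$
see Theorem 3.1 of Sattler and Pauly (2022). In a regular model, $\Lambda$ is positive definite.

Let $q(\Lambda)$ be the $(1-\alpha)$-quantile of $\|Z_\Lambda\|^2$. A hat denotes the plug-in estimator, with $n_i/N$ in place of $\kappa_i$. The ATS test with exact Monte-Carlo quantile is
$$\varphi_N^0=\mathbf 1\{\|Z_N\|^2>q(\hat\Lambda)\},$$
since the trace in the denominator of the ATS cancels.

**Definition 2.1.** Let $m\ge4$. An *$m$-moment test* is a sequence $\varphi_N$ with values in $[0,1]$ such that:

1. $\varphi_N$ is a measurable function of the componentwise standardized empirical mixed moments of order at most $m$ of the $a$ groups.
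2. $E|\varphi_N-\varphi_N^0|\to0$ in every regular null model.

Some condition like the second is necessary, since $\varphi_N\equiv\alpha$ has no level error. For a simulation-based test, $\varphi_N$ is the rejection probability given the data. If the number of simulation runs tends to infinity, the following are 4-moment tests:

- (a) the Monte-Carlo ATS;
- (b) the parametric bootstrap ATS;
- (c) the Taylor-based Monte-Carlo ATS of any fixed order;
- (d) each of these with the correction factor $(N-3)/N$.

Indeed, all of them simulate from normal laws determined by the first four empirical moments, and all are invariant under changes of location and scale. The wild bootstrap uses more of the data and is not covered.

Finally, let $B_j=B_j(\Lambda)$ be the tensor of $j$-th derivatives at $h=0$ of the local power function
$$h\mapsto P\big(\|Z_\Lambda+h\|^2>q(\Lambda)\big).$$
Contraction with a tensor is written $B_j[\,\cdot\,]$. We denote by $\phi$ the standard normal density, by $z>0$ its $(1-\alpha/2)$-quantile, and by $H_j$ the monic Hermite polynomials for $\phi$.

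## 3 Lower bounds regarding the type-I-error rate

Fix any regular null model, and number the groups so that $C_1\ne0$. By invariance we may assume that group 1 is standardized, with density $g$.

Given $K\geq m$, choose a closed ball on which $g>0$. Choose smooth functions $\nu_\beta$ supported in this ball such that
$$\int x^{\beta'}\nu_\beta(x)\,dx=\mathbf 1\{\beta=\beta'\}\qquad\text{for all multi-indices with }|\beta|,|\beta'|\le K.$$
They exist because monomials are linearly independent. Keep the other groups fixed and replace $g$ by
$$g_\theta=g+\sum_{3\le|\beta|\le K}\theta_\beta\nu_\beta,\qquad\theta\in\Theta.\tag{1}$$
Here $\Theta$ is an open ball around $0$, so small that $g_\theta\ge0$ on its closure. All these models are regular null models with the same means and covariance matrices. We write $\alpha_N(\theta)=E_\theta\varphi_N$.

**Theorem 3.1.** *Assume (A1). For every $m\ge4$ there are finite numbers $\gamma_m$ and $K$, depending only on $m$ and $d$, with*
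$$\gamma_4=\gamma_5=1,\qquad\gamma_6=\gamma_7=2,$$
*such that the following holds in the family (1) around any regular null model. For every $m$-moment test and every nonempty open set $U\subset\Theta$:*

*(a)* $\displaystyle\liminf_{N\to\infty}N^{\gamma_m}\sup_{\theta\in U}|\alpha_N(\theta)-\alpha|>0$.

*(b) There is a fixed $\theta\in U$ with* $\displaystyle\limsup_{N\to\infty}N^{\gamma_m}|\alpha_N(\theta)-\alpha|>0$.

*For $m\le7$ one can take $K=56$.*

Thus the bounds already apply to arbitrarily small, smooth and compactly supported perturbations of a normal model.

The proof rests on differential identities that the level function of every $m$-moment test must satisfy. For $v\in\mathbb R^d$ put
$$D_j=\sum_{|\beta|=j}v^\beta\,\partial/\partial\theta_\beta .$$
We say that functions on $\Theta$ converge *weakly* if their integrals against every $\pi\in C_c^\infty(\Theta)$ converge. The simplest identity is the following.

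**Proposition 3.2.** *Assume (A1) and take $K=56$ in (1). Every 5-moment test satisfies*
$$N\,D_8\alpha_N\longrightarrow-\tfrac1{12}\kappa_1^{-3}B_4[\psi_1(v)^{\otimes4}]\qquad\text{weakly}.$$
*For a 4-moment test, also $N D_j\alpha_N\to0$ weakly for $j=7$ and for $9\le j\le K$.*

**Remark 3.3.** The limit does not depend on the test. In this weak sense, the procedures (a)–(d) all react to eighth moments in the same way at order $N^{-1}$. A Taylor approximation can still change other parts of the error, and so it may help in particular models.

## 4 A test based on six moments

Let $w\in\mathbb R^s$ and $c\in\mathbb R$ be smooth functions of $\kappa$ and of the standardized moments up to order six. Consider the test
$$\mathbf 1\Big\{\big\|(Z_N+N^{-1/2}\hat w)(1+\hat c/N)\big\|^2>q(\hat\Lambda)\Big\},\tag{2}$$
which accepts if $\hat\Lambda$ is singular. In this section, population quantities are evaluated with $n_i/N$ in place of $\kappa_i$.

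The test rejects if $\|W_N\|^2>q(\Lambda)$, where
$$W_N=(Z_N+N^{-1/2}\hat w)(1+\hat c/N)\big(q(\Lambda)/q(\hat\Lambda)\big)^{1/2}.$$
Let $Y$ be the vector of raw empirical moments of orders $1,\dots,6$ of all groups, centred and multiplied by $\sqrt N$. Taylor expansion gives
$$W_N=V_0+N^{-1/2}V_1+N^{-1}V_2+O_P(N^{-3/2}),$$
with polynomials $V_j$ in $Y$. Up to $O(N^{-3/2})$, the first four cumulant tensors of $V_0+N^{-1/2}V_1+N^{-1}V_2$ have the form
$$N^{-1/2}k_1,\qquad\Lambda+N^{-1}k_2,\qquad N^{-1/2}k_3,\qquad N^{-1}k_4 .$$
The next lemma is standard Edgeworth theory.

**Lemma 4.1.** *Under (A1), in every regular null model, the test (2) rejects with probability $\alpha+e_{w,c}/N+O(N^{-2})$, where*
$$e_{w,c}=\tfrac12B_2[k_2+k_1\otimes k_1]+B_4\big[\tfrac1{24}k_4+\tfrac16k_1\otimes k_3\big]+\tfrac1{72}B_6[k_3\otimes k_3].\tag{3}$$

Formula (3) is a polynomial in the standardized moments of order seven and higher. Its coefficients are smooth in $\kappa$ and in the lower moments. The matrix $B_2$ is positive definite, as shown in the appendix. We choose
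$$w=\frac1{12}\sum_i\kappa_i^{-2}B_2^{-1}E\,B_4[\psi_i,\psi_i,\psi_i,\,\cdot\,],\qquad c=-\frac{e^*}{\operatorname{tr}(B_2\Lambda)}.\tag{4}$$
Here $e^*$ is formula (3) for $e_{w,0}$, with all moments of order seven and higher set to zero.

**Theorem 4.2.** *Under (A1), the test (2) with the choice (4) is a non-randomized 6-moment test. In every regular null model it rejects with probability $\alpha+O(N^{-2})$.*

Lemma 4.1 with $w=c=0$ and Theorem 4.2 match the bounds of Theorem 3.1(b).

**Corollary 4.3.** *Assume (A1). Let $\gamma$ be the largest exponent for which some $m$-moment test has level error $O(N^{-\gamma})$ in every regular null model. Then $\gamma=1$ for $m=4,5$ and $\gamma=2$ for $m=6,7$.*

## 5 Illustrative Example

Let $a=1$ and $d=2$, and test $r_{112}=\rho_0$. Then
$$B_2=2z\phi(z)/\Lambda,\qquad B_4=2z(z^2-3)\phi(z)/\Lambda^2.$$
The eighth-moment part of the level error of $\varphi_N^0$ is
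$$-\frac{z(z^2-3)\phi(z)}{6N}\cdot\frac{E\psi_1^4}{\Lambda^2}.$$
The test of Theorem 4.2 rejects if
$$\left|\frac{Z_N}{\hat\Lambda^{1/2}}+\frac{z^2-3}{12\sqrt N}\,\widehat{\mathrm{sk}}\right|\cdot\Big|1+\frac{\hat c}N\Big|>z,$$
where $\widehat{\mathrm{sk}}$ is the empirical skewness of the estimated values of $\psi_1$. At the 5% level, $(z^2-3)/12\approx0.070$.

The covariance of $\widehat{\mathrm{sk}}$ with $Z_N$ contains $E\psi_1^4$. This effect is known as a source of coverage error for bootstrap intervals (Hall, 1992, Chapter 3). Here its size is chosen so that it cancels the kurtosis term.

## 6 Conclusion & Outlook

Among tests equivalent to the ATS test, the plain Monte-Carlo version already has the best order of level error that four or five standardized moments allow. Sixth moments improve the order to $N^{-2}$, seventh moments give no further improvement, and every finite number of moments has a polynomial limit.

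These are asymptotic statements for regular models. They do not rank the procedures at a given small sample size. For $m\ge8$ our bound $\gamma_m$ is not explicit, and the exact exponent remains open.

# Appendix

## A Auxiliary results

We work in the family (1) and fix $v\in\mathbb R^d$. Put $n=n_1$, $\varepsilon=n^{-1/2}$ and $n^{\underline l}=n(n-1)\cdots(n-l+1)$.

Let $\mu_\beta$ be the moments of $g$, and let $\hat\mu_\beta$ be the raw empirical moments of group 1. Define $T=(T',T'')$ by
$$T'=\sqrt n\,(\hat\mu_\beta-\mu_\beta)_{1\le|\beta|\le2},\qquad T''=(\hat\mu_\beta-\mu_\beta)_{3\le|\beta|\le m}.$$
Averaging $\varphi_N$ over the other groups gives a function $\bar\varphi_N$ with values in $[0,1]$ and $\alpha_N(\theta)=E_\theta\bar\varphi_N(T)$.

**Characteristic functions.** Let $\xi=(\xi',\xi'')$ be the Fourier variable of $T$, and put $t_\beta=\mathrm i\xi_\beta$. Define
$$f(x)=\sum_{1\le|\beta|\le m}f_\beta x^\beta,\qquad f_\beta=\begin{cases}\varepsilon t_\beta,&|\beta|\le2,\\ \varepsilon^2t_\beta,&|\beta|\ge3.\end{cases}$$
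Let $|f|$ be the Euclidean norm of the coefficients. For an integrable function $\eta$ write $\eta[f]=\int e^{f}\eta\,dx$, and put $\chi=g_\theta[f]$. The characteristic function of $T$ is
$$\Psi=\exp\Big(-n\sum_\beta f_\beta\mu_\beta\Big)\chi^n .$$
Since $\chi$ is affine in $\theta$,
$$\partial_{\theta_{\beta_1}}\cdots\partial_{\theta_{\beta_l}}\Psi=n^{\underline l}\,\lambda_{\beta_1}\cdots\lambda_{\beta_l}\Psi,\qquad\lambda_\beta:=\nu_\beta[f]/\chi.\tag{5}$$

Let $L_\beta$ be the coefficient of $x^\beta$ in the power series of $e^{f(x)}$. For $t,f,L,\lambda$, an integer index denotes contraction with $v$. For example, $f_j=\sum_{|\beta|=j}v^\beta f_\beta$. Then
$$\sum_jL_jy^j=\exp(f_1y+\dots+f_my^m).\tag{6}$$
Infinitesimal changes of location and scale are described by
$$\rho_1=(-v^\top\nabla g_\theta)[f]/\chi,\qquad\rho_2=\big(-\tfrac12\operatorname{div}(xg_\theta)\big)[f]/\chi .$$

We write $O_k$ for a term bounded by $\varepsilon^k$ times a fixed polynomial in $|\xi|$, for large $n$, uniformly in $\theta$ and in $|\xi|\le n^{1/8}$. The functions $\chi,\lambda_\beta,\rho_1,\rho_2$ are smooth near $f=0$. They therefore have expansions in powers of $\varepsilon$ whose coefficients are polynomials in $(\theta,t)$. With $\bar f=\sum_{|\beta|=2}f_\beta\mu_\beta$,
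$$\chi=1+\bar f+O_2,\qquad\rho_1=f_1+O_2,\qquad\rho_2=\bar f+O_2.\tag{7}$$
If $km\le K$, the definition of $\nu_\beta$ gives $\nu_\beta[f]=L_\beta+O(|f|^{k+1})$. Hence
$$\lambda_\beta=L_\beta/\chi+O_{k+1}.\tag{8}$$

**The limit functional.** Write $\kappa_1^{-1/2}\psi_1(x)=\sum_{|\beta|=2}J_\beta x^\beta$. For $h=(h_\beta)_{1\le|\beta|\le m}$ put $Jh=\sum_{|\beta|=2}J_\beta h_\beta$. The matrix $\Lambda(\theta)$ depends only on the coordinates with $|\beta|=4$. Define
$$F_\theta(h)=P\big(\|Z_{\Lambda(\theta)}+Jh\|^2>q(\Lambda(\theta+h))\big).$$
For a polynomial $S(\theta,t)$, set
$$\langle S\rangle(\theta)=S(\theta,\partial_h)F_\theta(h)\big|_{h=0}.$$

Let $u=\kappa_1^{-1/2}\psi_1(v)$, $b_j=B_j[u^{\otimes j}]$ and $\omega=t_4+t_2^2/2$. Note that $b_0=\alpha$. Two rules apply:

- **(R1)** $\langle S\rangle$ is unchanged if all $t_\beta$ with $|\beta|\notin\{2,4\}$ are set to zero.
- **(R2)** $\langle t_2^j\omega^k\rangle=D_4^kb_j$.

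Rule (R1) holds because $F_\theta$ does not depend on the other coordinates of $h$. For (R2), a step of length $\tau$ in the direction $D_4$ adds $\tau uu^\top$ to $\Lambda$. The heat equation then gives $D_4F_\theta=\omega(\partial_h)F_\theta$.

Under the substitution in (R1), $L_j$ becomes $0$ for odd $j$ and $\varepsilon^{j/2}\ell_j$ for even $j$. By (6),
$$\ell_4=\omega,\quad\ell_6=t_2\omega-\frac{t_2^3}3,\quad\ell_8=\frac{\omega^2}2-\frac{t_2^4}{12},\quad\ell_{12}=\frac{\omega^3}6-\frac{t_2^4\omega}{12}+\frac{t_2^6}{45}.\tag{9}$$

**Lemma A.1.** *Uniformly in $\theta$, we have $|\chi|\lesssim|f|^{-1/m}$ and $|\chi|\le\exp(-c_0\min(|f|^2,1))$ for some $c_0>0$.*

*Proof.* We use Proposition 2.1 of Stein and Wainger (2001). It states that, for a convex subset $\Omega$ of the unit ball and a $C^1$ function $\eta$,
$$\Big|\int_\Omega e^f\eta\Big|\lesssim|f|^{-1/m}\sup_{|x|\le1}(|\eta|+|\nabla\eta|),$$
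where $f$ is purely imaginary, of degree at most $m$ and without constant term.

Tile $\mathbb R^d$ by small cubes. Recentring at $x_0$ reduces the norm of the nonconstant coefficients of $f$ by at most a factor $O((1+|x_0|)^m)$. By (A2) the bounds are summable, which proves the first claim.

For small $|f|$, the second claim follows because the monomials have a nonsingular covariance matrix. For the remaining $f$, it follows from the first claim, compactness, and $|\chi|<1$ for $f\ne0$. ∎

The next lemma turns identities for $\Psi$ into identities for arbitrary measurable tests. Averaging over a smooth prior and integrating by parts is familiar from the van Trees inequality (Gill and Levit, 1995).

**Lemma A.2.** *Let $\mathcal D_n,\mathcal D_n',\mathcal D_n''$ be linear combinations of finitely many fixed differential operators in $\theta$ with polynomial coefficients. Let the scalar weights grow at most polynomially in $n$. Suppose that*
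$$\mathcal D_n\Psi+\mathcal D_n'(\rho_1\Psi)+\mathcal D_n''(\rho_2\Psi)=(S+O_1)\Psi\tag{10}$$
*for a polynomial $S(\theta,t)$. Then $\mathcal D_n\alpha_N\to\langle S\rangle$ weakly for every $m$-moment test.*

*Proof.* Fix $\pi\in C_c^\infty(\Theta)$. Integrating the left side of (10) against $\pi$ gives the Fourier transform of a complex measure $\sigma_n$.

The functions $n\rho_1\Psi$ and $n\rho_2\Psi$ are the transforms of the derivatives at $\tau=0$ of the law of $T$ under $X\mapsto X+\tau v$ and $X\mapsto e^{\tau/2}X$. These maps do not change the test. Therefore
$$\int\bar\varphi_N\,d\sigma_n=\int\pi\,\mathcal D_n\alpha_N\,d\theta.\tag{11}$$

Integrate by parts and use that $g_\theta$ is affine in $\theta$. This writes $\sigma_n$ as a finite combination, with polynomially growing weights, of the images under $T$ of measures
$$\int\pi_1(\theta)\,\eta\otimes g_\theta^{\otimes(n-1)}\,d\theta,$$
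where $\pi_1\in C_c^\infty(\Theta)$ and the Schwartz function $\eta$ are fixed.

*Step 1: tails.* We show that for every $\delta>0$ and every $k$,
$$|\sigma_n|\{|T|>n^\delta\}=O(n^{-k}),\qquad\int_{|\xi|>n^\delta}|\hat\sigma_n|\,d\xi=O(n^{-k}).\tag{12}$$
Every moment of $T$ is bounded uniformly in $n$ and $\theta$ under $|\eta|\otimes g_\theta^{\otimes(n-1)}$. This gives the first bound.

For the second bound it suffices to treat $I_n=\int\pi_1\chi^{n-1}d\theta$. By Lemma A.1, the integral of $|I_n|$ over $\{\xi:|f|>1\}$ is exponentially small. Now let $|f|\le1$ and $3\le|\beta|\le m$. We have
$$\partial_{\theta_\beta}^l\chi^{n-1+l}=(n-1+l)^{\underline l}\,\nu_\beta[f]^l\chi^{n-1}.$$
Integration by parts therefore gives, for every $l$,
$$|n\nu_\beta[f]|^l\,|I_n|\lesssim e^{-c_0(n-1)|f|^2}.$$
Moreover, $n\nu_\beta[f]=t_\beta+O(n|f|^2)$ and $|\xi'|^2\le n|f|^2$. Hence
$$(1+|\xi|)^l|I_n|\lesssim(1+n|f|^2)^le^{-c_0(n-1)|f|^2}\lesssim1.$$
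Taking $l$ large proves (12).

*Step 2: convergence in total variation.* Let $\theta'=(\theta_\beta)_{3\le|\beta|\le m}$, with range $\Theta'$. Since $m\ge4$, the covariance matrix of $T'$ is a function $\Sigma(\theta')$. Expanding $\log\chi$ gives $\Psi=G_\theta+O_1$, where
$$G_\theta=\exp\big(\mathrm i\,\xi''^\top\theta'-\tfrac12\xi'^\top\Sigma(\theta')\xi'\big).$$
Let $\sigma$ have the Fourier transform $\int\pi SG_\theta\,d\theta$. If $S=p(\theta)t^I$, then $\sigma$ has the Schwartz density
$$(-\partial_{(x,y)})^I\big[\phi_{\Sigma(y)}(x)\,\pi_2(y)\big].\tag{13}$$
Here $\phi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density and $\pi_2$ is the $\theta'$-marginal of $p\pi$. A general $S$ is a finite sum of such terms.

For small $\delta$, (10) and (12) give $\|\hat\sigma_n-\hat\sigma\|_{L^1}=O(n^{-1/2+c_1\delta})$, with $c_1$ independent of $\delta$. By Fourier inversion, the densities converge uniformly at this rate. The ball of radius $n^\delta$ has volume $O(n^{\delta\dim T})$, and (12) controls its complement. Choosing $\delta$ small enough gives $\|\sigma_n-\sigma\|_{TV}\to0$.

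*Step 3: the limit of the test.* Let $Z'$ be centred normal with covariance $\sum_{i\ge2}\kappa_i^{-1}E(\psi_i\psi_i^\top)$. For $y\in\Theta'$ put
$$\varphi_\infty(x,y)=P\big(\|Jx+Z'\|^2>q(\Lambda(y))\big).$$
Let $\Phi$ be bounded and continuous. For each $\theta$, Definition 2.1 and the central limit theorem give
$$E_\theta[\bar\varphi_N(T)\Phi(T)]\to\int\varphi_\infty(x,\theta')\Phi(x,\theta')\phi_{\Sigma(\theta')}(x)\,dx.$$
Integrate this against an arbitrary smooth prior, and apply Step 2 with $\mathcal D_n=1$, $\mathcal D_n'=\mathcal D_n''=0$ and $S=1$. It follows that
$$\int(\bar\varphi_N-\varphi_\infty)\Phi\,dx\,dy\to0$$
for every continuous $\Phi$ with compact support in $\{y\in\Theta'\}$. As the tests are bounded, the same holds for every integrable $\Phi$ on this set.

Together with Step 2, this shows that (11) converges to $\int\varphi_\infty\,d\sigma$. For the density (13), translating the variable of integration gives
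$$\int\varphi_\infty\,d\sigma=\partial_h^I\int p\pi F_\theta(h)\,d\theta\,\Big|_{h=0}=\int\pi\langle S\rangle\,d\theta.\qquad∎$$

**Lemma A.3.** *Let $u\ne0$, $k\ge1$ and $S=\sum_{j=0}^ks_jt_2^{2j}\omega^{k-j}$ with constant $s_j$. If $\langle S\rangle$ vanishes on a nonempty open subset of $\Theta$, then*
$$\Delta(S):=\sum_{j=1}^k(-1)^{k-j}\frac{(k-1)!}{(j-1)!}\,s_jH_{2j-1}(z)=0.$$

*Proof.* Fix $\theta$ in the open set. Put $\Lambda_\tau=\Lambda(\theta)+\tau uu^\top$ and $b_j(\tau)=B_j(\Lambda_\tau)[u^{\otimes j}]$. By (R2), for small $\tau$,
$$\sum_js_j\,\partial_\tau^{k-j}b_{2j}(\tau)=0.\tag{14}$$
The function
$$P(\|Z_\Lambda+h\|^2\le q)=q^{s/2}\int_{\|x\|\le1}\phi_\Lambda(\sqrt q\,x-h)\,dx$$
is real analytic and has a positive derivative in $q$. So $q(\Lambda)$ and the $b_j(\tau)$ are analytic, and (14) holds for all $\tau>0$.

Write $Z_{\Lambda_\tau}=Z_{\Lambda_0}+\sqrt\tau\,Gu$ with an independent standard normal $G$. A shift by a multiple of $u$ is a shift of $G$, so
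$$\tau^jb_{2j}(\tau)=E\big[H_{2j}(G)\,\mathbf 1\{\|Z_{\Lambda_0}+\sqrt\tau\,Gu\|^2>q(\Lambda_\tau)\}\big].$$
As $\tau\to\infty$, we have $q(\Lambda_\tau)/\tau\to z^2\|u\|^2$. For $j\ge1$, the right side therefore converges boundedly to
$$E[H_{2j}(G)\mathbf 1\{|G|>z\}]=2\phi(z)H_{2j-1}(z).$$

The rescaled functions $R^jb_{2j}(R\tau)$ also satisfy (14). Let $R\to\infty$ in the sense of distributions on $(0,\infty)$. The limits $2\phi(z)H_{2j-1}(z)\tau^{-j}$, together with $b_0=\alpha$, then satisfy (14). This reads $2\phi(z)\Delta(S)\tau^{-k}=0$. ∎

For the last lemma, regard the $f_\beta$, $1\le|\beta|\le m$, as complex variables of weight $|\beta|$. Let $\mathcal R$ be their polynomial ring. Each $L_\beta$ is homogeneous of weight $|\beta|$.

**Lemma A.4.** *The algebra $\mathcal A=\mathbb C[L_\beta:|\beta|\ge3]$ contains every homogeneous element of $\mathcal R$ of weight at least some $M_0=M_0(m,d)$.*

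*Proof.* For $f\ne0$, the function $e^f$ is not rational. This has three consequences for the map $f\mapsto(L_\beta)_{|\beta|\ge3}$.

1. Only $f=0$ is mapped to zero.
2. The map is injective. If $f\neq0$ and $e^f-e^{\tilde f}=p$ is a polynomial, then $(\nabla f-\nabla\tilde f)e^f=\nabla p-p\nabla\tilde f$, which forces $f=\tilde f$.
3. Its differential is injective at every $f\ne0$. Indeed, $\dot f e^f$ is a polynomial only if $\dot f=0$.

By the first property and the Nullstellensatz, finitely many of the $L_\beta$ generate an ideal of finite codimension in $\mathcal R$. By induction on the weight, $\mathcal R$ is a finite module over the algebra they generate. Hence $\mathcal A$ is a finitely generated algebra, and $\mathcal R$ is a finite $\mathcal A$-module.

Let $\mathcal A_+$ be the maximal ideal generated by the $L_\beta$, and let $\mathfrak p$ be any other maximal ideal of $\mathcal A$. By the second and third properties, the fibre over $\mathfrak p$ is a single reduced point. Thus $\mathcal R/\mathfrak p\mathcal R=\mathbb C$ and $\mathcal R=\mathcal A+\mathfrak p\mathcal R$. Nakayama's lemma gives $(\mathcal R/\mathcal A)_{\mathfrak p}=0$.

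The finite module $\mathcal R/\mathcal A$ is therefore supported at $\mathcal A_+$ alone, so it has finite dimension. Since it is graded, it vanishes in all large weights. ∎

## B Proofs of the main results

We say that $f_1,f_2$ have *order* 1 and that $f_3,\dots,f_m$ have order 2, according to their powers of $\varepsilon$. For $m\le7$ and $K=56$, formula (8) holds with remainder $O_9$.

### Proof of Proposition 3.2

For $m=5$, a monomial of order at most 3 has weight at most 7. Hence $L_8=O_4$. By (5) and (8),
$$nD_8\Psi=n^2\lambda_8\Psi=(S+O_1)\Psi,$$
where $S$ is the coefficient of $\varepsilon^4$ in $L_8$. Lemma A.2, the rules (R1) and (R2), and (9) give
$$nD_8\alpha_N\to\langle\ell_8\rangle=-b_4/12.\tag{15}$$
This is the first claim, since $n/N\to\kappa_1$ and $u=\kappa_1^{-1/2}\psi_1(v)$.

For $m=4$, a monomial of weight $j$ has order at least $j/2$. So $L_j=O_5$ for $j\ge9$, and the same argument applies with $S=0$. Also $L_7=O_4$, and its leading coefficient contributes nothing by (R1). ∎

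### Proof of Theorem 3.1

Since $C_1\ne0$, we can choose $v$ with $u\ne0$. It suffices to find operators $\mathcal D_n$ as in Lemma A.2, without a term of order zero and with weights $O(n^{\gamma_m})$, such that
$$\mathcal D_n\alpha_N\to\langle S\rangle\ \text{ weakly},\qquad\Delta(S)\ne0.\tag{16}$$

To see this, suppose that $N^{\gamma_m}(\alpha_N-\alpha)\to0$ in $L^1$ on some ball, along a subsequence. Integration by parts then gives $\langle S\rangle=0$ on that ball, contradicting Lemma A.3. This proves (a).

If (b) failed, the continuous functions $N^{\gamma_m}(\alpha_N-\alpha)$ would tend to zero at every point of $U$. By Baire's theorem they would be uniformly bounded on some ball in $U$. They would then tend to zero in $L^1$ there, which is the same contradiction.

**The case $m\le5$.** It is enough to treat $m=5$. Then $L_6=O_3$, and $nD_6^2\Psi=n^2(n-1)\lambda_6^2\Psi$. So, besides (15), Lemma A.2 gives
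$$nD_6^2\alpha_N\to\langle\ell_6^2\rangle .$$
From (9),
$$\Delta(\ell_8)=-\frac{z(z^2-3)}{12},\qquad\Delta(\ell_6^2)=2H_1+\frac43H_3+\frac19H_5=\frac{z(z^2-1)(z^2+3)}9 .$$
These are the polynomials known from the Edgeworth expansion of Student's statistic. They have no common positive zero, so one of the two operators satisfies (16).

**The case $m\in\{6,7\}$.** It is enough to treat $m=7$. Put
$$A_3=f_3+\tfrac12f_1f_2,\qquad A_4=f_4+\tfrac12f_2^2,\qquad A_6=f_2f_4+\tfrac16f_2^3.$$
Expanding (6) gives
$$\begin{aligned}
L_4&=A_4+f_1A_3+O_4,\\
L_5&=f_5+f_2f_3+f_1A_4+O_4,\\
L_6&=f_6+f_1f_5+A_6+O_4,\\
L_7&=f_7+f_1f_6+f_2f_5+O_4,\\
L_{11}&=f_7A_4+f_5f_6+f_1\big(f_7A_3+f_6A_4+\tfrac12f_5^2\big)+f_2f_3f_6+f_5A_6+O_6,\\
L_{12}&=f_5f_7+\tfrac12f_6^2+f_1(f_7A_4+f_5f_6)+f_2f_3f_7+f_6A_6+\tfrac12f_2f_5^2+O_6.
\end{aligned}$$
Consequently,
$$\begin{aligned}
L_{12}-L_5L_7-\tfrac12L_6^2&=-\tfrac12f_2f_5^2-f_1f_5f_6+O_6,\\
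L_{11}-L_4L_7-L_5L_6&=-f_2f_5A_4-f_1\big(f_6A_4+\tfrac12f_5^2\big)+O_6 .
\end{aligned}$$
Multiply the first line by $L_4$, multiply the second by $-L_5/2$, and add. The terms $f_2f_5^2A_4$ cancel, and we obtain
$$\Pi_2(L)+\Pi_3(L)=f_1\Pi'(L)+O_8,\tag{17}$$
where
$$\begin{aligned}
\Pi_2(x)&=x_4x_{12}-\tfrac12x_5x_{11},\\
\Pi_3(x)&=\tfrac12\big(x_5^2x_6-x_4x_6^2-x_4x_5x_7\big),\\
\Pi'(x)&=\tfrac14x_5^3-\tfrac12x_4x_5x_6 .
\end{aligned}$$

Both $\Pi_3(L)$ and $\Pi'(L)$ are $O_6$. By (7), (8) and (17),
$$\begin{aligned}
\Pi_2(\lambda)+\Pi_3(\lambda)&=\chi^{-2}\big[\Pi_2(L)+\Pi_3(L)+(\chi^{-1}-1)\Pi_3(L)\big]+O_9\\
&=f_1\Pi'(L)-\bar f\,\Pi_3(L)+O_8 .
\end{aligned}$$
The two terms of order 7 are removed by the location and scale directions:
$$Q:=\Pi_2(\lambda)+\Pi_3(\lambda)-\rho_1\Pi'(\lambda)+\rho_2\Pi_3(\lambda)=O_8 .$$
Accordingly, we take
$$\mathcal D_n=n^4\Big(\frac{\Pi_2(D)}{n^{\underline2}}+\frac{\Pi_3(D)}{n^{\underline3}}\Big),\qquad\mathcal D_n'=-\frac{n^4\,\Pi'(D)}{(n-1)^{\underline3}},\qquad\mathcal D_n''=\frac{n^4\,\Pi_3(D)}{(n-1)^{\underline3}} .$$

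The left side of (10) equals $n^4(Q+\tilde Q)\Psi$. Here $\tilde Q$ collects the terms in which one derivative falls on the numerator of $\rho_1$ or $\rho_2$. These numerators are affine in $\theta$. Their derivatives are $O_2$, because the $\nu_\beta$ in (1) annihilate polynomials of degree at most two.

So $\tilde Q$ is a sum of terms $(n-3)^{-1}O_2\,\lambda_j\lambda_{j'}$ with $4\le j,j'\le7$, and each of them is $O_8$. Moreover, $\max(j,j')\ge5$, since no monomial of $\Pi_3$ or $\Pi'$ contains $x_4$ twice. Thus (10) holds, with $S$ the coefficient of $\varepsilon^8$ in $Q+\tilde Q$.

Now make the substitution of (R1). Then $\lambda_5,\lambda_6,\lambda_7=O_3$, so $\tilde Q$ and the two terms of $Q$ containing $\rho_1,\rho_2$ become $O_9$. By (9), $S$ reduces to
$$S_0=\ell_4\big(\ell_{12}-\tfrac12\ell_6^2\big)=\frac{\omega^4}6-\frac{t_2^2\omega^3}2+\frac{t_2^4\omega^2}4-\frac{t_2^6\omega}{30}.$$
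Finally,
$$\Delta(S_0)=3H_1+\frac32H_3+\frac1{10}H_5=\frac{z^3(z^2+5)}{10}>0 .$$
The weights of $\mathcal D_n$ are $O(n^2)$, so (16) holds with exponent 2.

**The case $m\ge8$.** Fix an even $M_1\ge\max(M_0,2)$ and put $K=m(M_1+2)$. The numbers $H_{M_1-1}(z)$ and $H_{M_1+1}(z)$ cannot both vanish. Otherwise, since $z\neq0$, the recursion $H_{j+1}=zH_j-jH_{j-1}$ would give $H_0(z)=0$. Choose $M\in\{M_1,M_1+2\}$ with $H_{M-1}(z)\ne0$.

We calculate with Taylor polynomials in $f$, modulo terms of ordinary degree greater than $M$. By (8), $\lambda_\beta$ equals $L_\beta$ plus terms of larger weight, whose coefficients are polynomials in $\theta$.

Let $p$ be homogeneous of weight $j$, with $M_0\le j\le mM$. By Lemma A.4, $p=\Pi(L)$ for a polynomial $\Pi$ that is homogeneous of weight $j$ in the variables with $3\le|\beta|\le K$. The difference $p-\Pi(\lambda)$ has only terms of weight greater than $j$, and terms of weight greater than $mM$ have degree greater than $M$. Starting from $p=f_2^M$ and repeating this step finitely often gives
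$$f_2^M=\sum_{|I|\ge1}p_I(\theta)\lambda^I+O_{M+1},$$
with finitely many polynomials $p_I$.

Put
$$\mathcal D_n=n^{M/2}\sum_{|I|\ge1}\frac{p_I(\theta)}{n^{\underline{|I|}}}\,\partial_\theta^I .$$
By (5), $\mathcal D_n\Psi=(t_2^M+O_1)\Psi$. The weights are $O(n^{M/2-1})$, and $\Delta(t_2^M)=H_{M-1}(z)\ne0$. Lemma A.2 now gives (16) with $\gamma_m=M_1/2$. ∎

### Proof of Lemma 4.1

We use Theorems 19.1 and 19.2 of Bhattacharya and Rao (1976). They concern i.i.d. vectors with all moments, a nonsingular covariance matrix, and a characteristic function of which some power is integrable. For every $k$, the density of the normalized sum then differs from its Edgeworth expansion up to order $n^{-k/2}$ by $o(n^{-k/2})(1+|y|)^{-k-2}$, uniformly in $y$.

By Lemma A.1 with $m=6$, this applies to the moment vector of each group. Put $\epsilon=N^{-1/2}$, take $k$ large and multiply the densities of the groups. Up to $O(\epsilon^4)$ in $L^1$, the density of $Y$ is a normal density times $1+\sum_{j=1}^3\epsilon^jP_j$. The polynomial $P_j$ has the parity of $j$, and all coefficients are smooth in the ratios $n_i/N$.

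We now apply the transformation argument of Bhattacharya and Ghosh (1978); see also Skovgaard (1981). We have $W_N=\epsilon^{-1}\Gamma(\epsilon Y,\epsilon^2)$, where $\Gamma$ is smooth, also in the ratios $n_i/N$, and $\Gamma(0,0)=0$. The linear term $V_0$ has the nonsingular covariance matrix $\Lambda$, so it can be completed to linear coordinates $(V_0,Y_*)$.

The event $|Y|>\log N$ has probability $O(\epsilon^4)$. On its complement, the map $Y\mapsto(W_N,Y_*)$ is injective for large $N$. Its inverse and its Jacobian have expansions in $\epsilon$ with polynomial coefficients, and the remainders are bounded by $\epsilon^4$ times a polynomial.

Change variables and integrate out $Y_*$. Up to $O(\epsilon^4)$ in total variation, $W_N$ then has the density
$$\phi_\Lambda\,(1+\epsilon p_1+\epsilon^2p_2+\epsilon^3p_3).$$
The substitution $(Y,\epsilon)\mapsto(-Y,-\epsilon)$ changes the sign of $W_N$, so $p_j$ has the parity of $j$. The rejection region is symmetric, and hence $p_1$ and $p_3$ do not contribute.

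The same calculation applied to $V_0+\epsilon V_1+\epsilon^2V_2$ identifies $p_2$ with the formal Edgeworth polynomial of the cumulants $k_1,\dots,k_4$. Integrating $\phi_\Lambda p_2$ over the rejection region gives (3). ∎

### Proof of Theorem 4.2

In an eigenbasis of $\Lambda$, with eigenvalues $\Lambda_j$ and independent standard normal $G_j$, the matrix $B_2$ is diagonal with entries
$$\Lambda_j^{-1}E\Big[(G_j^2-1)\,\mathbf 1\Big\{\sum_l\Lambda_lG_l^2>q(\Lambda)\Big\}\Big].$$
These are positive, as one sees by conditioning on the other coordinates and using $E[(G^2-1)\mathbf 1\{|G|>x\}]=2x\phi(x)$. So (4) is well defined and smooth. The test is clearly a 6-moment test. By invariance we may assume that all groups are standardized.

*The uncorrected test.* Lemma 4.1 gives $N(E_\theta\varphi_N^0-\alpha)\to e_{0,0}(\theta)$ at every point of the family (1). By Baire's theorem, every open subset of $\Theta$ contains a ball on which this convergence is bounded, and hence weak. Proposition 3.2 and continuity now give
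$$D_8e_{0,0}=-\tfrac1{12}\kappa_1^{-3}B_4[\psi_1(v)^{\otimes4}],\qquad D_je_{0,0}=0\quad(7\le j\le56,\ j\ne8).$$
No moments of order above 56 occur in (3).

This argument applies to every $v$, every $\kappa$, every regular model (with $\zeta=Cr$) and every group with $C_i\ne0$. The other groups do not enter the test. Since the vectors $(v^\beta)_{|\beta|=j}$ span all directions, we have determined all partial derivatives of $e_{0,0}$ in the moments of order seven and higher. As $e_{0,0}$ is a polynomial in these moments, it follows that
$$e_{0,0}=-\frac1{12}\sum_i\kappa_i^{-3}E\,B_4[\psi_i^{\otimes4}]+e'.\tag{18}$$
Here and below, $e',e'',e'''$ denote functions of $\kappa$ and of the moments up to order six.

*The effect of the shift.* Write
$$\hat w=w+N^{-1/2}w_1+\cdots,\qquad\big(q(\Lambda)/q(\hat\Lambda)\big)^{1/2}=1+N^{-1/2}q_1+\cdots,$$
with linear forms $w_1,q_1$ in $Y$. Compared with the uncorrected test, $V_1$ gains the constant $w$, and $V_2$ gains the linear form $w_1+wq_1+cV_0$. So $k_3$ and $k_4$ are unchanged, and $k_1$ gains $w$. The tensor $k_2$ gains $\operatorname{Cov}(V_0,w_1+wq_1+cV_0)$ plus its transpose.

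The form $V_0$ involves only empirical moments of order two, while $V_1$ and $q_1$ involve those up to order four. The tensors $k_1$ and $k_3$ are built from $w$, from third cumulants of quadratic monomials, and from covariances of a monomial of degree at most two with one of degree at most four. Thus $k_1$, $k_3$ and $\operatorname{Cov}(V_0,q_1)$ depend only on moments up to order six. By (3),
$$e_{w,0}=e_{0,0}+B_2[\operatorname{Cov}(V_0,w_1)]+e'',\qquad e_{w,c}=e_{w,0}+c\operatorname{tr}(B_2\Lambda).\tag{19}$$

In group $i$, the influence function of $\hat w$ is
$$\tfrac1{12}\kappa_i^{-2}B_2^{-1}B_4[\psi_i,\psi_i,\psi_i,\,\cdot\,]$$
plus a polynomial of degree at most four. The latter comes from centring and from estimating the means, variances, correlations and $\Lambda$. Its coefficients involve only moments up to order six. Therefore
$$B_2[\operatorname{Cov}(V_0,w_1)]=\frac1{12}\sum_i\kappa_i^{-3}E\,B_4[\psi_i^{\otimes4}]+e'''.$$
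This cancels the first term of (18). So $e_{w,0}$ does not depend on moments of order seven and higher, and it equals $e^*$. By (4) and (19), $e_{w,c}=0$, and Lemma 4.1 completes the proof. ∎

## References

Abramovitch, L., & Singh, K. (1985). Edgeworth corrected pivotal statistics and the bootstrap. *Annals of Statistics, 13*, 116–132.

Bhattacharya, R. N., & Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Annals of Statistics, 6*, 434–451.

Bhattacharya, R. N., & Rao, R. R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Calonico, S., Cattaneo, M. D., & Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli, 28*, 2998–3022.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli, 1*, 59–79.

Hall, P. (1983). Inverting an Edgeworth expansion. *Annals of Statistics, 11*, 569–576.

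Hall, P. (1988). On symmetric bootstrap confidence intervals. *Journal of the Royal Statistical Society B, 50*, 35–45.

Hall, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer.

Hall, P., & Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Annals of Statistics, 23*, 363–375.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Sattler, P., Bathke, A. C., & Pauly, M. (2022). Testing hypotheses about covariance matrices in general MANOVA designs. *Journal of Statistical Planning and Inference, 219*, 134–146.

Sattler, P., & Dobler, D. (2023). Testing for patterns and structures in covariance and correlation matrices. arXiv:2310.11799.

Sattler, P., & Jedhoff, S. (2025). Testing hypotheses regarding covariance and correlation matrices with the R package CovCorTest. arXiv:2507.03406.

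Sattler, P., & Pauly, M. (2022). Testing hypotheses about correlation matrices in general MANOVA designs. arXiv:2209.04380.

Skovgaard, I. M. (1981). Transformation of an Edgeworth expansion by a sequence of smooth functions. *Scandinavian Journal of Statistics, 8*, 207–217.

Stein, E. M., & Wainger, S. (2001). Oscillatory integrals related to Carleson's theorem. *Mathematical Research Letters, 8*, 789–800.

Withers, C. S. (1983). Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. *Annals of Statistics, 11*, 577–587.
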